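\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ucb}{\textsc{ebmUCB}}
\newcommand{\ts}{\textsc{ebmTS}}

\title{Short Proofs and a Correction for\\ Empirical Bayesian Multi-Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Gaussian priors let related contextual bandits share data. Jiang and Zhu (2025) state a frequentist estimation theorem for this model and derive from it regret bounds for two algorithms, \ucb{} and \ts{}. We give short, self-contained proofs of all three results, after a correction that we show to be necessary. One determinant inequality controls both the estimation error and the sum of posterior variances, and a symmetry argument replaces the saturated arms in the analysis of Thompson Sampling. With $N$ bandit instances, the stated confidence intervals and both regret bounds hold verbatim once the constant $m_1$ in the radius is replaced by $\max\{m_1,N/2\}$. An accompanying ellipsoid bound needs one further constant factor. Without correction, the estimation theorem and the \ucb{} theorem are false, as we show by counterexamples in dimension two.
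\end{abstract}

\section{Introduction}

A recommender system or a clinical service faces many similar contextual bandits at once, and it gains from pooling their data. \citet{jz} pool $N$ bandit instances through a two-level Gaussian prior. Their central result bounds the error of the posterior mean when the true parameters are fixed. The regret bounds for \ucb{} and \ts{} rest on it.

Their proofs follow the two levels of the prior. The shared mean and the instance parameters each get a concentration argument and a potential argument, and Thompson Sampling is handled through saturated arms. This takes eight lemmas and five auxiliary results. We instead treat the hierarchy as one ridge regression. Our proofs use two short lemmas, both proved here, and never use the closed form of the posterior.

We do not obtain the printed constants for every choice of parameters, and no proof can, because two of the three theorems are false in that generality. Our results are the following.
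\begin{itemize}
\item We prove the confidence intervals and both regret bounds of \citet{jz} with their constant $m_1$ replaced by $\max\{m_1,N/2\}$. For $N\le 2m_1$ these are the printed statements. We prove their ellipsoid bound, which the regret bounds do not need, with one more factor that depends only on the prior. The printed orders in the dimension, the horizon and the confidence level all hold.
\item For any admissible radius, our regret bounds are stronger. The constant for learning the shared mean falls from $O(d^2)$ to $O(d)$, and the bound for \ts{} improves by a factor of order $\sqrt d$.
\item We show that both corrections are needed. With the printed radius and i.i.d.\ contexts, \ucb{} itself can violate its confidence intervals and its regret bound. In the intervals, $m_1$ must grow linearly in $N$, up to logarithms.
\end{itemize}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:est}--\ref{sec:regret} treat estimation, the algorithms and regret. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:concl} discusses limitations. The appendices contain the proofs.

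\section{Related Works}\label{sec:related}

Stacking the parameters of many bandits into one regression is an idea we take from \citet{gang}. It was used for Thompson Sampling by \citet{horde}, and for mixed-effects priors by \citet{pooling} and \citet{rome}. Our confidence radius is the one this idea gives when combined with the self-normalized inequality of \citet{aps}. \citet{sessa} discuss that radius and improve it for very weak and very strong coupling of the tasks.

A direct application of the stacked analysis does not give the regret constants of \citet{jz}, since it charges every instance for the prior variance of the shared mean. They avoid this charge by the variance decomposition of \citet{hong}, which is a large part of their proof. We show that Fischer's determinant inequality and the usual clipping of the regret suffice instead.

For Thompson Sampling, \citet{jz} follow the saturated-arm argument of \citet{ag}. Using a constant probability of optimism without saturated arms goes back to \citet{al}; see also \citet{russo} and \citet{janz}. Our argument belongs to this line, and is shortened by comparing each index with the greedy value. That a factor $\sqrt d$ can be saved for finitely many arms is known in the single-bandit case \citep{kveton}.

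Our main counterexample uses the negative bias of optimistic sampling \citep{nie,shin}. \citet{hamidi} add up such biases over many coordinates to defeat linear Thompson Sampling, and we add them up over many instances. \citet{lattimore} proves related lower bounds for adaptive regression, and \citet{benyahmed} show that LinUCB can fail when its radius is a small constant.

\section{Problem Formulation}\label{sec:problem}

There are $N$ instances and $K$ arms, with fixed unknown parameters $\beta_{k,j}\in\mathbb R^d$. In round $t\le n$, an instance $Z_t\in[N]$ and a context $x_t\in\mathbb R^d$ are drawn from fixed distributions, independently of the past. The agent sees them, chooses an arm $\pi_t$, and receives
\[
y_t=x_t^\top\beta_{\pi_t,Z_t}+\epsilon_t ,
\]
where $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of everything before it. The regret is
\[
R_n=\E\sum_{t=1}^n r_t,\qquad r_t=\max_k x_t^\top\beta_{k,Z_t}-x_t^\top\beta_{\pi_t,Z_t}.
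\]
Let $n_j$ be the number of arrivals at instance $j$. Upper bounds containing $n_j$ hold conditionally on the arrivals, and hence also after averaging over them. We write $\|x\|_M^2=x^\top Mx$.

\section{Estimation}\label{sec:est}

For each arm $k$, the agent uses the working prior $b_0\sim\mathcal N(0,\lambda^{-1}I)$ and, independently over $j\in[N]$, $b_j\mid b_0\sim\mathcal N(b_0,\Sigma_k)$. The estimator $\hat\beta_{k,j,t}$ and the matrix $C_{k,j,t}$ of \citet{jz} are the posterior mean and covariance of $b_j$ given the rounds before $t$. As in their analysis, $\Sigma_k$ and $\sigma$ are known.

\subsection{The Posterior as One Ridge Regression}

Fix an arm $k$, and omit its index where possible. Put $P=\Sigma_k^{-1}$. The prior precision $Q_1$ of $b=(b_0,\dots,b_N)$ is given by
\begin{equation}\label{eq:prior}
\|b\|_{Q_1}^2=\lambda\|b_0\|^2+\sum_{j=1}^N\|b_j-b_0\|_P^2 .
\end{equation}
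If $\pi_s=k$, let $\phi_s\in\mathbb R^{(N+1)d}$ have $x_s/\sigma$ in block $Z_s$ and zeros elsewhere. Otherwise let $\phi_s=0$. The posterior of $b$ is $\mathcal N(\hat\theta_t,Q_t^{-1})$, where
\begin{equation}\label{eq:ridge}
Q_t=Q_1+\sum_{s<t}\phi_s\phi_s^\top,\qquad Q_t\hat\theta_t=\sum_{s<t}\phi_sy_s/\sigma .
\end{equation}
Thus $\hat\beta_{k,j,t}$ is block $j$ of $\hat\theta_t$, and $C_{k,j,t}$ is diagonal block $j$ of $Q_t^{-1}$.

The diagonal blocks of $Q_t$ are $\lambda I+NP$ and $A_j=P+G_j$ for $j\in[N]$. Here $G_j$ is the sum of $x_sx_s^\top/\sigma^2$ over the $T_j$ earlier pulls of arm $k$ in instance $j$. The matrix that \citet{jz} call $\widetilde C_{k,j,t}$ is $(\sigma^2A_j)^{-1}$.

\subsection{Estimation Error Bound}

We keep their assumption and their constants.

\begin{assumption}\label{ass}
For all $k,j,t$, we have $\|\beta_{k,j}\|\le c_\beta$, $\|x_t\|^2\le dc_x$, and $0\prec\lambda_dI\preceq\Sigma_k^{-1}\preceq\lambda_1I$.
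\end{assumption}

Set $c_2=c_x/(\sigma^2\lambda_d)$, $c_4=\lambda_1/\lambda$, and
\[
m_1=\max\{c_4,1\},\quad m_2=\max\{\lambda,\sigma^2\lambda_1\},\quad m_3=\tfrac12\sqrt{\lambda\lambda_d\sigma^2},\quad m_4=c_\beta\sqrt{\lambda_1}.
\]
For $\delta\in(0,1)$ define
\begin{align*}
\alpha_t^{(m)}(\delta)&=2\sqrt{dm\log\frac{m_2+tc_x}{m_3\delta}}+Nm_4,\\
\rho_t(\delta)&=\sqrt{Nd\log(1+c_2t)+d\log(1+c_4N)+2\log(1/\delta)}+\sqrt N\,m_4 .
\end{align*}
We call $\alpha_t^{(m_1)}(\delta)$ the \emph{printed radius}.

\begin{theorem}\label{thm:est}
Under Assumption~\ref{ass}, fix any policy and any arm $k$. With probability at least $1-\delta$, simultaneously for all $t$, $j$ and $x\in\mathbb R^d$,
\begin{align}
|x^\top(\hat\beta_{k,j,t}-\beta_{k,j})|&\le\rho_t(\delta)\,\|x\|_{C_{k,j,t}},\label{eq:interval}\\
\|\widetilde C_{k,j,t}^{-1/2}(\hat\beta_{k,j,t}-\beta_{k,j})\|&\le\sigma\sqrt{1+c_4}\,\rho_t(\delta).\label{eq:ellipsoid}
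\end{align}
Moreover, $\rho_t(\delta)\le\alpha_t^{(m)}(\delta)$ whenever $m\ge\max\{m_1,N/2\}$.
\end{theorem}

The estimation theorem of \citet{jz} asserts \eqref{eq:interval} and \eqref{eq:ellipsoid} for fixed $t$ and $x$, with the printed radius in place of $\rho_t$ and without the factor $\sqrt{1+c_4}$. Theorem~\ref{thm:est} has their order $O(\sqrt{d\log(t/\delta)})$, in which $N$ is held fixed. It gives their intervals exactly when $N\le2m_1$. For the prior in their synthetic experiments, where $\lambda=0.001$ and $\lambda_1=1$, this means $N\le2000$.

The proof, in Appendix~\ref{app:est}, applies the self-normalized inequality once to \eqref{eq:ridge} and bounds $\det Q_t$ through its diagonal blocks. A remark there recovers the printed intervals for every $N$ when the policy ignores the rewards.

\section{Algorithms}\label{sec:alg}

Both algorithms take a nondecreasing sequence of radii $\alpha_t$. In round $t$, write
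\[
\mu_k=x_t^\top\beta_{k,Z_t},\qquad \hat\mu_k=x_t^\top\hat\beta_{k,Z_t,t},\qquad \tau_k=\|x_t\|_{C_{k,Z_t,t}}.
\]
They pull arm $t$ when $t\le K$, and afterwards an arm maximizing the index
\[
U_k=\hat\mu_k+\alpha_t\tau_kg_k .
\]
For \ucb{}, $g_k=1$. For \ts{}, the $g_k$ are fresh independent standard normal variables. This is the same as evaluating a draw from $\mathcal N(\hat\beta_{k,Z_t,t},\alpha_t^2C_{k,Z_t,t})$ at $x_t$.

\section{Regret Analysis}\label{sec:regret}

Let $\Delta=2\sqrt{dc_x}\,c_\beta$, so that $0\le r_t\le\Delta$. With $h(u)=u/\log(1+u)$, the remaining constants of \citet{jz} are
\[
c_1=\sigma^2h(dc_2),\qquad c_3=\sigma^2(1+dc_2)\,h\Big(\frac{dc_x\lambda_1^2}{\sigma^2\lambda\lambda_d^2}\Big).
\]
Define
\[
B_n(c)=\sqrt{ndK\Big[c_1\sum_{j=1}^N\log(1+c_2n_j)+c\log(1+c_4N)\Big]}.
\]

\begin{theorem}\label{thm:ucb}
Under Assumption~\ref{ass}, if $\alpha_t\ge\rho_t(\delta)$ for all $t\le n$, then \ucb{} satisfies
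\[
R_n\le2\alpha_nB_n(c_1)+\Delta Kn\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:ts}
Under the same conditions, \ts{} satisfies
\[
R_n\le9\big(1+\sqrt{2\log(9n)}\big)\alpha_nB_n(c_1)+\Delta K(n\delta+1).
\]
\end{theorem}

The bounds stated by \citet{jz} are, respectively,
\begin{align}
R_n&\le2\alpha_nB_n(c_3)+\Delta KNn\delta,\label{eq:jzucb}\\
R_n&\le2C(1+\gamma_n)\alpha_nB_n(c_3)+\Delta KN(n\delta+\pi^2/6),\label{eq:jzts}
\end{align}
where $\gamma_n=\sqrt{2d\log(dn^2)}$ and their absolute constant $C$ is at least $1+4\sqrt{2\pi e}>17$. Our bounds imply these. Indeed, $1\le h(u)\le1+u$ gives $c_1\le c_3$, and
\[
9\big(1+\sqrt{2\log(9n)}\big)\le9(3.1+\gamma_n)\le2C(1+\gamma_n).
\]
By Theorem~\ref{thm:est}, both \eqref{eq:jzucb} and \eqref{eq:jzts} therefore hold for $\alpha_t=\alpha_t^{(m)}(\delta)$ with $m=\max\{m_1,N/2\}$.

The proofs are in Appendices~\ref{app:ucb} and~\ref{app:ts}. Each bounds the regret of a round by the clipped width of the pulled arm. Lemma~\ref{lem:width} sums these widths using the determinant bound already proved for Theorem~\ref{thm:est}.

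\section{Counterexamples}\label{sec:counter}

Two steps in the original proof of the estimation theorem are invalid. One infers $\|M^{-1}H\|\le1$ from $0\preceq H\preceq M$, which can fail when the matrices do not commute. The other applies the self-normalized inequality to a whitened design $V^{-1/2}X$, whose rows depend on later actions. The next two results show that the conclusions fail as well.

\begin{proposition}\label{prop:ell}
With right-hand side $\sigma\alpha_t^{(m)}(\delta)$, inequality \eqref{eq:ellipsoid} can fail with probability greater than $\delta$. This happens for $d=2$, $N=3$, $K=1$, $t=3$, and any $m$ that does not depend on $c_\beta$.
\end{proposition}

\begin{proposition}\label{prop:ucb}
For every large $N$ there is a problem satisfying Assumption~\ref{ass}, with $d=2$, $K=3$ and $m_1=1$, for which the following holds. Take $n=N^{30}$ and $\delta=\exp(-\log^4N)$, and run \ucb{} with the printed radius, which is $O(\log^2N)$. With probability tending to one, at $t=N^4+1$ and $x=(0,1)$,
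\[
|x^\top(\hat\beta_{1,j,t}-\beta_{1,j})|\ge\frac{\sqrt N}{6\log N}\,\|x\|_{C_{1,j,t}}\qquad\text{for all }j.
\]
Moreover, $R_n\ge N^{23}/3$, while the right-hand side of \eqref{eq:jzucb} is $o(N^{23})$ for all values of the $n_j$.
\end{proposition}

In this example, optimism leaves a small negative residual in about half of the instances. The estimate of the shared mean adds these residuals in a direction that has hardly been observed. At the stated time, $\alpha_t^{(m)}(1/2)=O(\sqrt{m\log N})$. Intervals valid for all policies therefore need $m=\Omega(N/\log^3N)$, so $N/2$ has the right order up to logarithms. Appendix~\ref{app:counter} proves both propositions. The proofs of Theorems~\ref{thm:est}--\ref{thm:ts} do not use them.

\section{Conclusion}\label{sec:concl}

The frequentist theory of \citet{jz} follows from one regression, one determinant bound and a symmetry argument, provided the radius accounts for the number of instances.

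Three limitations remain. First, we neither prove nor refute \eqref{eq:jzts} when the printed radius is smaller than $\rho_t$. Second, the constants $c_x$, $c_\beta$ and $\lambda_d$ in Proposition~\ref{prop:ucb} vary with $N$. The example thus refutes the explicit inequalities, but does not decide the asymptotic regret under the printed radius on a fixed problem. Third, like the original analysis, ours does not cover estimated $\Sigma_k$ and $\sigma$.

\appendix

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

\paragraph{The determinant.}
Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks \citep[Section 7.8]{hj}. The change of variables $b_j\mapsto b_j-b_0$, $j\ge1$, in \eqref{eq:prior} shows that $\det Q_1=\lambda^d(\det P)^N$. Hence
\begin{equation}\label{eq:det}
\frac{\det Q_t}{\det Q_1}\le\det(I+NP/\lambda)\prod_{j=1}^N\det(I+\Sigma_kG_j)\le(1+c_4N)^d\prod_{j=1}^N(1+c_2T_j)^d .
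\end{equation}
The last step uses the AM--GM inequality and $\operatorname{tr}(\Sigma_kG_j)\le dc_2T_j$.

\paragraph{The error.}
Let $\theta=(0,\beta_{k,1},\dots,\beta_{k,N})$, $u=\hat\theta_t-\theta$ and $S_t=\sum_{s<t}\phi_s\epsilon_s/\sigma$. By \eqref{eq:ridge},
\begin{equation}\label{eq:error}
Q_tu=S_t-Q_1\theta .
\end{equation}
Since $Q_t\succeq Q_1$, we have $\|Q_1\theta\|_{Q_t^{-1}}\le\|\theta\|_{Q_1}\le\sqrt N m_4$. Lemma~\ref{lem:mix} and \eqref{eq:det} now give, with probability at least $1-\delta$,
\begin{equation}\label{eq:joint}
\|u\|_{Q_t}\le\|S_t\|_{Q_t^{-1}}+\sqrt N m_4\le\rho_t(\delta)\qquad\text{for all }t.
\end{equation}
Let $\psi$ have $x$ in block $j$ and zeros elsewhere. Then $\|\psi\|_{Q_t^{-1}}=\|x\|_{C_{k,j,t}}$, so Cauchy--Schwarz applied to $\psi^\top u$ gives \eqref{eq:interval}. Next,
\[
\|u_j\|_P\le\|u_j-u_0\|_P+\sqrt{c_4}\,\sqrt\lambda\,\|u_0\|\le\sqrt{1+c_4}\,\|u\|_{Q_1}.
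\]
Squaring and adding $\|u_j\|_{G_j}^2$ gives $\|u_j\|_{A_j}^2\le(1+c_4)\|u\|_{Q_t}^2$, which proves \eqref{eq:ellipsoid}.

\paragraph{The constants.}
Since $m_2\ge\lambda$ and $m_2\ge\sigma^2\lambda_d$,
\begin{equation}\label{eq:compare}
4dm\log\frac{m_2+tc_x}{m_3\delta}\ge2dm\log(1+c_2t)+2dm\log4+4dm\log(1/\delta).
\end{equation}
If $m\ge\max\{m_1,N/2\}$, then $2m\ge N$ and $4^{2m}\ge1+2m^2\ge1+c_4N$. So these three terms dominate the three terms under the root in $\rho_t$. Also $Nm_4\ge\sqrt Nm_4$. \qed

\paragraph{Remark.}
Suppose that the policy ignores the rewards, and fix $t$, $j$ and $x$. Given the design, $\psi^\top Q_t^{-1}S_t$ is centered Gaussian with variance at most $\|x\|_{C_{k,j,t}}^2$. By \eqref{eq:error}, the interval \eqref{eq:interval} then holds with probability at least $1-\delta$ for the radius $\sqrt{2\log(2/\delta)}+\sqrt Nm_4$. By \eqref{eq:compare}, this is at most the printed radius for every $N$.

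\section{Proof of Theorem \ref{thm:ucb}}\label{app:ucb}

Let $w_t=\min\{2\alpha_t\tau_{\pi_t},\Delta\}$. Let $\mathcal E_t$ be the event that $|\hat\mu_k-\mu_k|\le\alpha_t\tau_k$ for all $k$ in round $t$. By Theorem~\ref{thm:est}, it fails with probability at most $K\delta$. On $\mathcal E_t$, for $t>K$,
\[
\max_k\mu_k\le U_{\pi_t}\le\mu_{\pi_t}+2\alpha_t\tau_{\pi_t},
\]
so $r_t\le w_t$. Thus $\E r_t\le\E w_t+\Delta K\delta$. Lemma~\ref{lem:width} covers the first $K$ rounds and bounds $\sum_tw_t$. \qed

\section{Proof of Theorem \ref{thm:ts}}\label{app:ts}

Fix $t>K$. Condition on everything before the $g_k$ are drawn, and suppose that $\mathcal E_t$ holds. Let $\star$ maximize $\mu_k$, let $o$ maximize $\hat\mu_k$, and write $\pi=\pi_t$ and $W=\alpha_t\tau_\pi(1+|g_\pi|)$. Then
\begin{equation}\label{eq:greedy}
U_k-\hat\mu_o\le U_\pi-\hat\mu_\pi\le W\qquad\text{for every }k.
\end{equation}
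The function $f(z)=\min\{\max\{z,0\},\Delta\}$ is nondecreasing and subadditive. As $U_\pi\ge U_o$,
\[
r_t=f(\mu_\star-\mu_\pi)\le f(\mu_\star-\hat\mu_o)+f(\hat\mu_o-U_o)+f(U_\pi-\mu_\pi).
\]
\begin{itemize}
\item The first term is not random. With probability greater than $1/7$ we have $g_\star\ge1$. Then $\mu_\star\le U_\star$, and \eqref{eq:greedy} bounds the term by $f(W)$. It is therefore at most $7\,\E f(W)$.
\item By the symmetry of $g_o$, the second term has the same law as $f(U_o-\hat\mu_o)$, which is at most $f(W)$ by \eqref{eq:greedy}.
\item The third term is at most $f(W)$ because $\mathcal E_t$ holds.
\end{itemize}
Hence $\E r_t\le9\,\E f(W)$.

Put $\gamma=\sqrt{2\log(9n)}$. Outside an event of probability at most $Ke^{-\gamma^2/2}=K/(9n)$, all $|g_k|\le\gamma$, and then $f(W)\le\frac12(1+\gamma)w_t$. Removing the conditioning gives
\[
\E r_t\le\tfrac92(1+\gamma)\,\E w_t+\Delta K/n+\Delta K\delta .
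\]
Lemma~\ref{lem:width} again covers the first $K$ rounds and bounds the sum. \qed

\section{Useful Lemmas}

The first lemma and its proof are those of \citet{aps}.

\begin{lemma}\label{lem:mix}
Let $Q_1\succ0$ be fixed, and let each vector $\phi_s$ be determined before $\epsilon_s$ is drawn. Put $Q_t=Q_1+\sum_{s<t}\phi_s\phi_s^\top$ and $S_t=\sum_{s<t}\phi_s\epsilon_s/\sigma$. With probability at least $1-\delta$, for all $t$,
\[
\|S_t\|_{Q_t^{-1}}^2\le\log\frac{\det Q_t}{\det Q_1}+2\log\frac1\delta .
\]
\end{lemma}
\begin{proof}
For fixed $v$, the process $\exp(v^\top S_t-\frac12\|v\|_{Q_t-Q_1}^2)$ is a martingale with mean one. So is its average over $v\sim\mathcal N(0,Q_1^{-1})$. Completing the square, this average equals
\[
(\det Q_1/\det Q_t)^{1/2}\exp\big(\tfrac12\|S_t\|_{Q_t^{-1}}^2\big).
\]
By Ville's inequality, a nonnegative martingale with mean one ever exceeds $1/\delta$ with probability at most $\delta$.
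\end{proof}

\begin{lemma}\label{lem:width}
If $\alpha_1\ge m_4$, then both algorithms satisfy $r_t\le w_t$ for $t\le K$, and $\sum_{t\le n}w_t\le2\alpha_nB_n(c_1)$.
\end{lemma}
\begin{proof}
For $t\le K$, the pulled arm has no data, so its covariance is $\Sigma_{\pi_t}+\lambda^{-1}I\succeq\lambda_1^{-1}I$. Hence $r_t\le2c_\beta\|x_t\|\le2m_4\tau_{\pi_t}$, which proves the first claim.

Let $z_t=\tau_{\pi_t}^2/\sigma^2$. From $\alpha_n\ge c_\beta\sqrt{\lambda_d}$ we get $\Delta\le2\alpha_n\sigma\sqrt{dc_2}$. Concavity of the logarithm then gives
\[
w_t^2\le4\alpha_n^2\sigma^2\min\{z_t,dc_2\}\le4\alpha_n^2c_1\log(1+z_t).
\]
For the pulled arm, $1+z_t=1+\|\phi_t\|_{Q_t^{-1}}^2=\det Q_{t+1}/\det Q_t$. Telescoping for each arm and using \eqref{eq:det},
\begin{equation}\label{eq:potential}
\sum_{t\le n}\log(1+z_t)\le dK\Big[\sum_j\log(1+c_2n_j)+\log(1+c_4N)\Big].
\end{equation}
Cauchy--Schwarz completes the proof.
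\end{proof}

\section{Proofs of the Counterexamples}\label{app:counter}

\subsection*{Proof of Proposition \ref{prop:ell}}

Let $\eta=1/10$, $\lambda=\eta^2$, $\Sigma_1=I$ and $\sigma=c_x=\lambda_1=\lambda_d=1$. Arrivals are uniform, and contexts are uniform on $(\pm1,\eta)$. The three instances have parameters $(c_\beta,0)$, $(-c_\beta,0)$ and $0$.

With probability $1/72$, round 1 brings $(1,\eta)$ to instance 1, round 2 brings $(-1,\eta)$ to instance 2, and $\epsilon_1+\epsilon_2\ge0$. For this design, under the working prior, $y_1+y_2$ has variance $8+2\eta^2$ and covariance $2/\eta$ with the second coordinate of $b_3$. The difference $y_1-y_2$ is independent of both. So the second coordinate of $\hat\beta_{1,3,3}$ equals
\[
\frac{y_1+y_2}{\eta(4+\eta^2)}\ge\frac{2c_\beta}{\eta(4+\eta^2)}>4.9\,c_\beta .
\]
Here $\widetilde C_{1,3,3}=I$ and $\beta_{1,3}=0$. The radius $\alpha_3^{(m)}(1/100)$ is $3c_\beta$ plus a term free of $c_\beta$, so the bound fails for large $c_\beta$. \qed

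For general $\eta\le1$, the same error is at least $\frac25c_\beta\sqrt{c_4}$. The extra factor in \eqref{eq:ellipsoid} thus has the right order.

\subsection*{Proof of Proposition \ref{prop:ucb}}

\paragraph{The problem.}
Put $\ell=\log N$, $\eta=1/(\ell\sqrt N)$ and $a=\sqrt8\,\ell^2+1$. Take
\[
\sigma=\lambda=\lambda_1=1,\quad \Sigma_1=I,\quad \Sigma_2=\Sigma_3=N^2I,\quad \lambda_d=N^{-2},\quad c_x=N^4,\quad c_\beta=1/N.
\]
Arrivals are uniform. Independently, the context is $x^0=(0,1)$ with probability $N^{-5}$, and otherwise is $x^s=(sN^2,\eta)$ for a uniform sign $s$. Every instance $j$ has
\[
\beta_{1,j}=0,\qquad \beta_{2,j}=N^{-2}(a,-1),\qquad \beta_{3,j}=N^{-2}(-a,-1).
\]
At $x^\pm$, the best mean reward is $a-\eta N^{-2}$. At $x^0$, arm 1 is best, with gap $N^{-2}$. The printed radius is $\alpha_t=\sqrt{8(\ell^4+O(\ell))}+1=a+o(1)$. Here and below, $N\to\infty$, and error terms are uniform in $t\le n$ and $j$.

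\paragraph{A likely event.}
Draw in advance the first two rewards $\xi_j,\xi_j'$ of arm 1 in each instance. These are independent standard normal variables. Let
\[
D_j=(\xi_j+\xi_j')\,\mathbb I(\xi_j<-0.1)+|\xi_j+\xi_j'|\,\mathbb I(|\xi_j|\le0.1).
\]
Then $\E D_j\le-0.39+0.08\cdot0.9<-0.31$. The following all hold with probability $1-o(1)$, and we work on that event.
\begin{enumerate}
\item[(i)] For every arm and $t\le n$, $\|\hat\theta_t-\theta\|_{Q_t}=O(\sqrt{N\ell})$. This is \eqref{eq:joint} at level $1/N$.
\item[(ii)] For arms 2 and 3, all $j$ and all $t\le n$, block $j$ of $S_t$ satisfies $\|S_{t,j}\|_{A_j^{-1}}=O(\sqrt\ell)$. This is Lemma~\ref{lem:mix} for each block, with initial matrix $P$, at level $N^{-2}$.
\item[(iii)] All $|\xi_j|,|\xi_j'|\le\ell$, and $\sum_jD_j\le-0.3N$. This follows from Gaussian tails and the law of large numbers.
\item[(iv)] The context $x^0$ does not occur in the first $N^4$ rounds, and occurs at least $N^{25}/2$ times in all. Each pair $(j,x^s)$ occurs at least $N^2$ times in each half of the first $N^4$ rounds. This follows from union and Chernoff bounds.
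\end{enumerate}
We omit the arm and time indices of the estimates. We will use $C_j\succeq A_j^{-1}$, which holds because a diagonal block of the inverse of a positive definite matrix dominates the inverse of that block.

\paragraph{Step 1: Arms 2 and 3 act as a threshold.}
For these arms, block $j$ of \eqref{eq:error} reads
\[
A_j(\hat\beta_j-\beta_j)=S_{t,j}+P(\hat\beta_0-\beta_j).
\]
Since $A_j\succeq P=N^{-2}I$, (i) and (ii) give $\|\hat\beta_j-\beta_j\|_{A_j}=O(\sqrt\ell)\le\alpha_t$. So in every round,
\begin{equation}\label{eq:bench}
\mu_k\le U_k\le\mu_k+2\alpha_t\tau_k\qquad(k=2,3).
\end{equation}
Call a round \emph{wide} if $2\alpha_t\tau_{\pi_t}>0.05$. By \eqref{eq:potential}, only $O(N\ell^5)$ rounds are wide. In a round $t>3$ with context $x^\pm$, \eqref{eq:bench} gives two rules:
\begin{enumerate}
\item[(a)] if $U_1<a-0.05$, then arm 1 is not pulled;
\item[(b)] if $U_1>a+0.05$, then arm 1 is pulled or the round is wide.
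\end{enumerate}

\paragraph{Step 2: The index of arm 1.}
Let $H_t$ be the statement that, before round $t$, arm 1 was pulled only at $x^\pm$ and at most twice in each instance. Assume $H_t$, and write $\hat\beta_j=(u_j/N^2,v_j)$ for $j=0,\dots,N$. In instance $j$, let the $T\le2$ pulls have signs $s_i$, rewards $y_i$ and residuals $e_i=y_i-s_iu_j-\eta v_j$. The normal equations \eqref{eq:ridge} are
\begin{equation}\label{eq:normal}
\hat\beta_j-\hat\beta_0=\Big(N^2\sum_is_ie_i,\ \eta\sum_ie_i\Big),\qquad \hat\beta_0=\sum_{j=1}^N(\hat\beta_j-\hat\beta_0).
\end{equation}
By (i), $\|\hat\beta_0\|$ and $\|\hat\beta_j-\hat\beta_0\|$ are $O(\sqrt{N\ell})$. Therefore
\begin{equation}\label{eq:small}
\eta v_j=o(1),\qquad\sum_is_ie_i=o(1).
\end{equation}
If $T\ge1$, it follows that $u_j=T^{-1}\sum_is_iy_i+o(1)$.

At context $x^s$, Cauchy--Schwarz gives $\tau_1^2\ge\|x^s\|_{A_j^{-1}}^2\ge N^4/(1+TN^4)$. For $T\ge1$, the posterior variance is also at most the mean squared error of the predictor $sT^{-1}\sum_is_iy_i$, computed under the working prior with the design fixed. That error is at most $1/T+8\eta^2$. Hence
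\begin{equation}\label{eq:index}
U_1=\frac sT\sum_is_iy_i+\frac a{\sqrt T}+o(1)\qquad(T=1,2).
\end{equation}
In particular, $U_1<a-1$ when $T=2$, so (a) forbids a third pull at $x^\pm$.

If $T=0$, then $u_j=u_0$. By \eqref{eq:normal}, $u_0$ is the average of zero and the values $u_l$ of the instances with at least one pull. So $|u_0|\le\ell+1$. Since $\tau_1\ge N^2$, we get $U_1\ge N^2$.

\paragraph{Step 3: The first $N^4$ rounds.}
No $x^0$ arrives in these rounds, so induction gives $H_t$ for $t\le N^4+1$. By (iv) and (b), every instance pulls arm 1 during the first half. After one pull, \eqref{eq:index} equals $a+\xi_j+o(1)$ at the same sign and $a-\xi_j+o(1)$ at the opposite sign.

Let $J$ be the set of instances in which arm 1 has been pulled at both signs. By (a), (b) and (iv), every $j$ with $\xi_j<-0.1$ has joined $J$ by round $N^4$. By (a), no $j$ with $\xi_j>0.1$ joins $J$ while $H_t$ holds.

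\paragraph{Step 4: The bias persists.}
Let $t>N^4$, and assume $H_t$. By \eqref{eq:small}, the residual sum $\sum_ie_i$ of instance $j$ is $o(1)$ if $j\notin J$, and is $\xi_j+\xi_j'+o(1)$ if $j\in J$. The second coordinates in \eqref{eq:normal}, Step 3 and (iii) give, for every $j$,
\[
v_j\le\eta\Big(\sum_{l=1}^ND_l+o(N)\Big)\le-\frac{\sqrt N}{4\ell}.
\]
At $x^0$, the posterior variance $\tau_1^2$ is at most the prior variance $2$. This proves the stated estimation error.

It also shows that at $x^0$,
\[
U_1\le v_j+\sqrt2\,\alpha_t<-1<-N^{-2}\le U_2 .
\]
So arm 1 is not pulled at $x^0$, and $H_{t+1}$ holds. By induction, every occurrence of $x^0$ costs $N^{-2}$. By (iv), $R_n\ge(1-o(1))N^{23}/2$.

Finally, $c_1=O(N^6)$ and $c_3=O(N^{14})$, and $\Delta KNn\delta=o(1)$. The right-hand side of \eqref{eq:jzucb} is therefore $O(N^{22}\ell^{5/2})$. \qed

\end{document}
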